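\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amsfonts,amssymb,mathtools,tikz,titlesec}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[a4paper,width=150mm,top=25mm,bottom=25mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Lag}{\mathbf{L}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\imag}{\operatorname{Im}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\ii}{\mathrm{i}}

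\titleformat{\section}[runin]{\normalsize\bfseries}{\thesection.}{0.5em}{}[.]
\titleformat{\subsection}[runin]{\normalsize\itshape}{\thesubsection.}{0.3em}{}[.]

\title{\large\textbf{WORST-CASE CRITICAL VALUES OF WALD TESTS FOR PATH-SPECIFIC CAUSAL EFFECTS IN THE FREQUENCY DOMAIN}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a structural vector autoregressive (SVAR) process, the effect of one component on another along a set of paths of the process graph is a complex function of the frequency $z\in S^1$. Reiter, Wahl, Hegerl and Runge test whether it vanishes by comparing a Wald statistic with a $\chi^2$ quantile, which is justified where the gradient of the effect is non-zero. We determine how large the critical value must be for the test to have asymptotic level $\alpha$ at every fixed null parameter and for every set of paths without repeated vertices. We assume a stable, fully observed Gaussian process whose link function estimators have a non-singular asymptotic covariance. For $z\neq\pm1$, fixed $\alpha$ and graphs with at most $n$ links, the answer is $\min(n,\kappa)^{1+o(1)}$, where $\kappa$ bounds the anisotropy of the estimation errors in the complex plane. In particular, for every critical value there is a process and a specially chosen set of paths for which a true null hypothesis is rejected with limiting probability arbitrarily close to one. For $z=\pm1$ and $\alpha\le 1/2$, the answer is of exact order $\min(n,\alpha^{-2})+\log(1/\alpha)$, and so remains bounded as the graph grows. The upper bounds rest on an inequality for Gaussian polynomials whose constant depends on neither the dimension nor the degree.
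\end{abstract}

\section{Introduction}\label{sec:intro}
A scientific hypothesis about interacting processes often specifies both the routes along which one process acts on another and the time scale on which it does so. For SVAR processes, such a hypothesis can be formulated on the process graph, which has one vertex for each component process. Every link of this graph carries a rational function on the unit circle. The effect along a path is the product of these functions, and the effect $h^\Pi$ along a set of paths $\Pi$ is the sum of the products \citep{reiter2023}.

Reiter, Wahl, Hegerl and Runge \citep{reiter2024} computed the asymptotic covariance of the least squares estimator of $h^\Pi(z)$. From it they derived a Wald test and confidence regions, calibrated by the $\chi^2(2)$ distribution, under a positive definiteness assumption. Their discussion names parameters with a degenerate gradient as a possible source of trouble. Such parameters are a natural part of the null hypothesis, since the gradient vanishes as soon as every path in $\Pi$ has two inactive links. This raises the question of how far the test can be extended to the whole null hypothesis, if necessary with a larger critical value.

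The literature on singular Wald tests points in two directions. The test is conservative for a product of two parameters \citep{glonek1993}, for tetrads \citep{drton2016} and for monomials \citep{pillai2016}. For general polynomial restrictions, Dufour, Renault and Zinde-Walsh \citep{dufour2025} showed that the statistic may diverge when there are several restrictions. When it converges, they bound the limit by a multiple of a $\chi^2$ variable with one degree of freedom for each parameter. For a single restriction this bound is attained by a sum of squares \citep{drton2016,dufour2025}. Recent work \citep{bei2026} turns to minimum distance statistics for inference near degenerate points. For the Wald statistic of a general sum of path functions, the bound of \citep{dufour2025} is the best that we know of, and it gives a critical value that is linear in the number of links. Its extremal example does not arise here, because a path enters each vertex at most once and the estimators attached to different vertices are asymptotically independent. We show that this structure removes the dependence on the graph when the effect is real, and that it gains almost nothing when the effect is complex.

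In Section \ref{sec:prelim}, we set up the model and define the worst-case critical value. All statements concern the limit of long time series at a fixed parameter, under Assumption \ref{ass:main} below.

In Section \ref{sec:real}, we prove that at $z=\pm1$ the limiting probability of exceeding a threshold $c$ is at most $16/\sqrt c$, whatever the graph. An example shows that this order is attained. This yields the worst-case critical value up to an absolute constant (Theorem \ref{thm:real}). The upper bound also applies to the delta method test of Sobel \citep{sobel1982} for path-specific effects in static recursive linear models with independent Gaussian errors. The proof uses the rotation argument of Kane \citep{kane2011,kane2014}, who showed that a Gaussian polynomial is rarely much smaller than its gradient. We need the opposite comparison, and obtain it by applying the argument to second derivatives.

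In Section \ref{sec:complex}, we show that at every other frequency the worst-case critical value for graphs with $n$ links is $n^{1-o(1)}$. If the anisotropy of the estimation errors is at most $\kappa$, it is $\min(n,\kappa)^{1+o(1)}$ (Theorem \ref{thm:complex}). The lower bound comes from an explicit set of paths for which the estimated effect lies close to a fixed curve in the complex plane. It follows that no choice of critical value makes the test of \citep{reiter2024} valid for all graphs, path sets and null parameters.

\section{Preliminaries}\label{sec:prelim}
\subsection{SVAR processes and link functions}
We use the notation of \citep{reiter2024}. Let $G=(V,D)$ be a finite directed graph without loops, the \emph{process graph}. For each $v\in V$, let $\Lag_v$ be a finite set of pairs $(u,k)$, where either $u\in\pa(v)$ and $k\ge0$, or $u=v$ and $k\geq 1$. The relations with lag zero must form an acyclic graph, while $G$ may have cycles. We consider the stationary solution of a stable system
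\begin{equation*}
\X_v(t)=\sum_{(u,k)\in\Lag_v}\phi_{u,v}(k)\X_u(t-k)+\eta_v(t),\qquad v\in V,
\end{equation*}
with independent noise variables $\eta_v(t)\sim\mathcal N(0,\omega_v)$, $\omega_v>0$. Coefficients are allowed to be zero. With $\varphi_{u,v}(z)=\sum_k\phi_{u,v}(k)z^k$, the \emph{link function} of $u\to v$ is
\begin{equation*}
h_{u,v}(z)=\frac{\varphi_{u,v}(z)}{1-\varphi_{v,v}(z)},\qquad z\in S^1.
\end{equation*}
We fix $z$ and write $h=(h_e(z))_{e\in D}\in\F^D$. Here $\F=\R$ at the \emph{real frequencies} $z=\pm1$, and $\F=\C\cong\R^2$ otherwise.

The coefficients are estimated from $T$ observations by regressing $\X_v(t)$ on $\X^{\Lag_v}(t)=(\X_u(t-k))_{(u,k)\in\Lag_v}$. These estimators are jointly asymptotically normal, and their asymptotic covariance is block diagonal with blocks
\begin{equation}\label{eq:ols}
P^{\Lag_v}=\omega_v\,\E[\X^{\Lag_v}(t)\X^{\Lag_v}(t)^\top]^{-1},\qquad v\in V,
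\end{equation}
see \citep[Lemma 2]{reiter2024}. By the delta method,
\begin{equation}\label{eq:clt}
\sqrt T(\hat h-h)\to_d\zeta\sim\mathcal N(0,K).
\end{equation}
The real covariance matrix $K$ is block diagonal as well, and each \emph{block} consists of the links that point to one vertex. We let $\hat K$ be any consistent estimator of $K$, for instance the plug-in estimator.

\subsection{The Wald statistic}
For a set $\Pi$ of directed paths from $v$ to $w\neq v$, the effect along $\Pi$ is
\begin{equation*}
h^\Pi(z)=p_\Pi(h),\qquad p_\Pi(x)\coloneqq\sum_{\pi\in\Pi}\prod_{e\in\pi}x_e .
\end{equation*}
The hypothesis $h^\Pi(z)=0$ is rejected for large values of
\begin{equation}\label{eq:wald}
W_T=T\,p_\Pi(\hat h)^\top\big[\nabla p_\Pi(\hat h)\,\hat K\,\nabla p_\Pi(\hat h)^\top\big]^{-1}p_\Pi(\hat h),
\end{equation}
where $\nabla$ is the real Jacobian and $W_T=0$ if the inverse does not exist. For $z\neq\pm1$ this is the statistic for $h^\Pi$ in \citep[Section 3.4]{reiter2024}. For $z=\pm1$ it is the scalar version of that statistic.

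\begin{assumption}\label{ass:main}
The process is stable, $\varphi_{u,u}(z)\ne1$ for all $u\in V$, and $K$ is positive definite. The set $\Pi$ is non-empty, and none of its paths visits a vertex twice.
\end{assumption}
The condition on $K$ concerns the links and places no restriction on the gradient of $p_\Pi$. For $z\neq\pm1$ it holds if every link has two lags $k,l$ with $z^{k-l}\notin\R$, because $h$ then has a surjective derivative with respect to the coefficients. For $z=\pm1$ one lag per link is enough.

A \emph{null configuration} is a choice of graph, lag sets, parameters and path set that satisfies Assumption \ref{ass:main} and $h^\Pi(z)=0$. Distinct paths give distinct monomials, so $p_\Pi$ is not the zero polynomial. The \emph{leading form} $F$ is the non-zero homogeneous part of lowest degree $d\ge1$ of the polynomial $x\mapsto p_\Pi(h+x)$. We call the configuration \emph{regular} if $d=1$. We put
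\begin{equation*}
W=W(F,K)\coloneqq F(\zeta)^\top\big[\nabla F(\zeta)K\nabla F(\zeta)^\top\big]^{-1}F(\zeta).
\end{equation*}
In a regular configuration $W$ has the usual $\chi^2$ distribution. If $\dot\zeta$ is an independent copy of $\zeta$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:variational}
W=\max_{\Lambda}\frac{\Lambda(F(\zeta))^2}{\E[\Lambda(\nabla F(\zeta)\dot\zeta)^2\mid\zeta]},
\end{equation}
where $\Lambda$ ranges over the non-zero real linear maps $\F\to\R$. Parts (a) and (b) of the next proposition specialise results of \citep{drton2016,dufour2025}. We include a proof in Appendix \ref{app:prelim}.

\begin{proposition}\label{prop:limit}
In every null configuration the following hold.
\begin{enumerate}
\item[(a)] $W$ is almost surely well defined and has no atoms, and $\Prb(W_T>c)\to\Prb(W>c)$ for every $c$.
\item[(b)] $W\le d^{-2}\zeta^\top K^{-1}\zeta$.
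\item[(c)] The law of $W(F,K)$ is weakly continuous in the positive definite matrix $K$. It does not change if $F$ or $\zeta$ is multiplied by a non-zero scalar from $\F$.
\end{enumerate}
\end{proposition}

\subsection{Worst-case critical values}
We define
\begin{equation*}
c_z(\alpha;n)\coloneqq\inf\{c:\Prb(W>c)\le\alpha\text{ in all null configurations with }|D|\le n\}.
\end{equation*}
For $z\neq\pm1$, the \emph{anisotropy} of the estimation errors is
\begin{equation*}
\kappa(K)\coloneqq\max_{a\in\C^D\setminus\{0\}}\frac{\var(\re\sum_e a_e\zeta_e)}{\var(\imag\sum_e a_e\zeta_e)} .
\end{equation*}
Since $a$ may be multiplied by a phase, this is the largest condition number of the $2\times2$ covariance matrix of a complex linear combination of the errors. We write $c_z(\alpha;n,\kappa)$ for the critical value obtained when only configurations with $\kappa(K)\le\kappa$ are admitted.

All of our lower bounds use weakly coupled autoregressions, for which $K$ is almost explicit.
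\begin{lemma}\label{lem:weak}
Let $G$ be acyclic and $|\rho|<1$. For all $v$, let $\Lag_v=(\pa(v)\cup\{v\})\times\{1,2\}$, $\omega_v=1$, $\phi_{v,v}(1)=\rho$ and $\phi_{v,v}(2)=0$. The process is stable for all values of the remaining coefficients. As these tend to zero, $K$ tends to a positive definite matrix under which the $\zeta_e$ are independent and identically distributed. If $z=e^{\ii\theta}\ne\pm1$, their common law is, up to a non-zero complex factor, that of $Z+\ii\sigma Z'$, where $Z,Z'$ are independent standard normal variables and
\begin{equation}\label{eq:sigma}
\sigma^2=\min(s,s^{-1}),\qquad s=\frac{1+\rho}{1-\rho}\tan^2\frac\theta2 .
\end{equation}
In this case $\kappa(K)\to\sigma^{-2}$.
\end{lemma}
Thus the anisotropy is large for white noise at long time scales. It is also large at any fixed non-real frequency if the processes are sufficiently persistent.

\section{Critical values at real frequencies}\label{sec:real}
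\subsection{A tail bound that does not depend on the graph}
We write $\mathcal Lf(x)=\Delta f(x)-x\cdot\nabla f(x)$ for the Ornstein--Uhlenbeck operator. The following inequality is proved in Appendix \ref{app:upper}.

\begin{proposition}\label{prop:gauss}
Let $f$ be a real polynomial of degree at most $d$, where $d\ge1$, in any number of variables, and let $X$ be a standard normal vector. Then for all $t>0$,
\begin{equation*}
\Prb\big(|\mathcal Lf(X)|>t\,d\,|\nabla f(X)|\big)\le\frac{16}{t}.
\end{equation*}
In particular, $\Prb(|f(X)|>t|\nabla f(X)|)\le16/t$ if $\mathcal Lf=-d\,f$.
\end{proposition}

\begin{proposition}\label{prop:tail}
In every null configuration and for all $c>0$,
\begin{equation*}
\Prb(W>c)\le\begin{cases}16/\sqrt c&\text{if }z=\pm1,\\[2pt] 32\sqrt{2\kappa(K)/c}&\text{if }z\ne\pm1.\end{cases}
\end{equation*}
\end{proposition}
\begin{proof}
A path in $\Pi$ contains at most one link from each block. Hence each monomial of $p_\Pi$, and therefore each monomial of $F$, has degree at most one in each block. Write $\zeta=K^{1/2}X$ with $X$ standard normal, and let $f_1,f_2$ be the real and imaginary parts of $x\mapsto F(K^{1/2}x)$. As $K^{1/2}$ is block diagonal, $f_1$ and $f_2$ are affine in every coordinate, and so they are harmonic. They are also homogeneous of degree $d$. Euler's identity gives $\mathcal Lf_j=-d\,f_j$.

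If $z=\pm1$, then $W=f_1(X)^2/|\nabla f_1(X)|^2$ and Proposition \ref{prop:gauss} applies. Otherwise, the matrix $\nabla F(\zeta)K\nabla F(\zeta)^\top$ is the conditional covariance of a complex linear combination of the $\dot\zeta_e$. Its smaller eigenvalue is therefore at least $\kappa(K)^{-1}$ times each of its diagonal entries $|\nabla f_j(X)|^2$. Consequently,
\begin{equation*}
W\le\kappa(K)\left(\frac{f_1(X)^2}{|\nabla f_1(X)|^2}+\frac{f_2(X)^2}{|\nabla f_2(X)|^2}\right).
\end{equation*}
We apply Proposition \ref{prop:gauss} to both terms with $t^2=c/(2\kappa(K))$.
\end{proof}

\subsection{Sharpness}
A \emph{chain with $k$ stages} has the vertices $v_0,\dots,v_k$ and $u_1,\dots,u_k$. Its $r$-th stage consists of the link $v_{r-1}\to v_r$ and the \emph{detour} $v_{r-1}\to u_r\to v_r$. We call a link \emph{inactive} if all of its coefficients are zero, and we write $e_j$ for the elementary symmetric polynomial of degree $j$.

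\begin{example}\label{ex:two}
Let $z=\pm1$ and take a chain with $k\ge2$ stages in the setting of Lemma \ref{lem:weak}, with $\rho=0$. The links $v_{r-1}\to u_r$ are inactive. Every other link has coefficient zero at lag one and $\tau>0$ at lag two. Let $\Pi$ consist of the paths from $v_0$ to $v_k$ that take exactly two detours. The leading form is $\tau^ke_2$ in the variables of the inactive links. By Lemma \ref{lem:weak} and Proposition \ref{prop:limit}(c), the law of $W$ tends, as $\tau\to0$, to that of $W^{(k)}=e_2(X)^2/|\nabla e_2(X)|^2$ with $X\sim\mathcal N(0,\mathbb I_k)$.

Write $\sum_rX_r=\sqrt kZ$ and $\sum_rX_r^2=Z^2+(k-1)U$. Then $Z$ is standard normal and $(k-1)U$ is an independent $\chi^2(k-1)$ variable. We find $e_2(X)=(k-1)(Z^2-U)/2$ and $|\nabla e_2(X)|^2=(k-1)^2Z^2+(k-1)U$. Hence
\begin{equation}\label{eq:e2}
W^{(k)}=\frac{(Z^2-U)^2}{4\big(Z^2+U/(k-1)\big)},
\end{equation}
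in agreement with the formula for quadratic forms in \citep[Lemma 3.2]{drton2016}. As $k\to\infty$, this converges in law to $(Z^2-1)^2/(4Z^2)$. The limit exceeds the $95\%$ quantile of $\chi^2(1)$ with probability about $0.19$, and its tail is asymptotic to $(2\pi c)^{-1/2}$.
\end{example}

The example and the two upper bounds, Propositions \ref{prop:limit}(b) and \ref{prop:tail}, determine the critical value in both of its arguments.

\begin{theorem}\label{thm:real}
There is an absolute constant $C$ such that for $z=\pm1$, all $n\ge1$ and all $\alpha\in(0,1/2]$,
\begin{equation*}
C^{-1}\le\frac{c_z(\alpha;n)}{\min(n,\alpha^{-2})+\log(1/\alpha)}\le C .
\end{equation*}
Moreover, $c_z(\alpha;n)\le256\,\alpha^{-2}$ for every $n$.
\end{theorem}
The proof is in Appendix \ref{app:upper}.

\section{Critical values at non-real frequencies}\label{sec:complex}
\subsection{A leading form that concentrates near a curve}
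By Proposition \ref{prop:gauss}, the ratio in \eqref{eq:variational} is bounded in probability for each fixed $\Lambda$, uniformly over all configurations. A large value of $W$ must therefore come from a direction that depends on the data. Suppose that $F(\zeta)$ is close to $\gamma(y)$, where $y$ is a real statistic and $\gamma$ is a plane curve none of whose tangents passes through the origin. The estimated confidence ellipse is then a thin needle along a tangent, and it misses the origin.

The obstacle is that the real and imaginary parts of $F$ are eigenfunctions of $\mathcal L$ with the same eigenvalue. If $y$ is asymptotically normal, both coordinates of $\gamma$ should then solve the same Hermite equation, which has only one polynomial solution up to a factor. In fact, two elements of the same Wiener chaos have a joint density unless they are proportional \citep{nualart2017}. We approximate the second, non-polynomial solution by extrapolating Hermite polynomials in their degree. An auxiliary variable makes up for the missing degrees, and the same extrapolation removes the dependence on it.

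Let $H_k$ be the Hermite polynomials, given by $\sum_kH_k(x)s^k/k!=e^{sx-s^2/2}$. We put $\nu_k=H_k(0)$ for even $k$ and $\nu_k=H_k'(0)$ for odd $k$, and we define
\begin{equation*}
P_k\coloneqq\frac{H_k}{\nu_k},\qquad E_k\coloneqq\frac{k!\,e_k}{\nu_k}.
\end{equation*}
For a large integer $N$, let $m$ be the least integer with $m^m\ge\sqrt N$. Then $m\to\infty$ and $m=O(\log N/\log\log N)$. Let $J=\{1,3,\dots,2m-1\}$ and
\begin{equation*}
\ell_j\coloneqq\prod_{k\in J\setminus\{j\}}\frac{k}{k-j},\qquad q_j\coloneqq\ii\,\ell_j\quad(j\in J),\qquad q_0\coloneqq1 .
\end{equation*}
The $\ell_j$ are the Lagrange weights for extrapolation from $J$ to zero. For $\xi,\mu,\beta\in\C^N$ we define
\begin{equation}\label{eq:FN}
F_N(\xi,\mu,\beta)\coloneqq\sum_{j\in\{0\}\cup J}q_jE_{2j}(a)E_{2m-j}(b),\qquad a_r=\frac{\xi_r}{\sqrt N},\quad b_r=\frac{\mu_r\beta_r}{\sqrt N}.
\end{equation}
This polynomial is affine in each variable and homogeneous of degree $2j+2(2m-j)=4m$.

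\begin{proposition}\label{prop:curve}
For every $\varepsilon>0$ there are $C$ and $N_0$ with the following property. Let $N\ge N_0$ and $0<\sigma\le N^{-1/2}$, and let $K_\sigma$ be the covariance matrix of $3N$ independent copies of $Z+\ii\sigma Z'$. Then
\begin{equation*}
\Prb\big(W(F_N,K_\sigma)>Ne^{-Cm}\big)>1-\varepsilon .
\end{equation*}
\end{proposition}
We give the proof in Appendix \ref{app:lower}.

\subsection{Realisation on a process graph}
The next example turns $F_N$ into the leading form of a causal effect.

\begin{example}\label{ex:main}
Let $z\neq\pm1$. Take a chain with $2N$ stages and add the paths $v_{2N}\to w_j\to w$ for $j\in\{0\}\cup J$, as in Figure \ref{fig:graph}. This graph is acyclic and has $6N+2m+2$ links. A path from $v_0$ to $w$ through $w_j$ belongs to $\Pi$ if it takes exactly $2j$ of the first $N$ detours and exactly $2m-j$ of the last $N$ detours.

We use the lag sets and the internal dynamics of Lemma \ref{lem:weak}. For $r\le N$, the link $v_{r-1}\to u_r$ is inactive and has the variable $\xi_r$. Both links of detour $N+r$ are inactive and have the variables $\mu_r$ and $\beta_r$. Given $\tau>0$, we set
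\begin{equation*}
h_{w_j,w}(z)=\tau^{2m-j}\,q_j\,\frac{(2j)!\,(2m-j)!}{\nu_{2j}\,\nu_{2m-j}}\,N^{-m-j/2},
\end{equation*}
and $h_e(z)=\tau$ on all remaining links. Since $z$ and $z^2$ form a real basis of $\C$, these values correspond to unique real coefficients at lags one and two. These coefficients tend to zero with $\tau$.

Apart from its last link, a path in $\Pi$ through $w_j$ consists of $4m$ inactive links and $2N+1-2m+j$ links with value $\tau$. Hence $h^\Pi$ vanishes at all frequencies, and the leading form at $z$ is $\tau^{2N+1}F_N$.
\end{example}

\begin{figure}
\centering
\begin{tikzpicture}[>=stealth,every node/.style={inner sep=2pt}]
\node (a) at (0,0) {$v_0$}; \node (u1) at (1,1.1) {$u_1$}; \node (b) at (2,0) {$v_1$};
\node at (3,0) {$\cdots$};
\node (c) at (4,0) {$v_N$}; \node (u2) at (5.1,1.1) {$u_{N+1}$}; \node (d) at (6.2,0) {$v_{N+1}$};
\node at (7.3,0) {$\cdots$};
\node (e) at (8.3,0) {$v_{2N}$}; \node (w0) at (10.1,1) {$w_0$}; \node at (10.1,0.1) {$\vdots$};
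\node (w1) at (10.1,-1) {$w_{2m-1}$}; \node (w) at (11.9,0) {$w$};
\foreach \x/\y in {a/b,u1/b,c/d,e/w0,e/w1,w0/w,w1/w} \draw[->] (\x)--(\y);
\foreach \x/\y in {a/u1,c/u2,u2/d} \draw[->,dashed] (\x)--(\y);
\end{tikzpicture}
\caption{The process graph of Example \ref{ex:main}. Dashed links are inactive.}
\label{fig:graph}
\end{figure}

We can now state the main result.

\begin{theorem}\label{thm:complex}
For every $\alpha\in(0,1)$ there are constants $C_\alpha$ and $M_\alpha$ with the following property. If $z\in S^1\setminus\{\pm1\}$, $n\ge1$, $\kappa\in[1,\infty]$ and $M=\min(n,\kappa)\ge M_\alpha$, then
\begin{equation*}
M\exp\Big(-C_\alpha\frac{\log M}{\log\log M}\Big)\le c_z(\alpha;n,\kappa)\le C_\alpha M .
\end{equation*}
The lower bound holds already for acyclic process graphs with lags one and two, and for effects $h^\Pi$ that vanish at all frequencies.
\end{theorem}
\begin{proof}
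Proposition \ref{prop:limit}(b) and Markov's inequality give $c_z(\alpha;n,\kappa)\le2n/\alpha$. Proposition \ref{prop:tail} gives $c_z(\alpha;n,\kappa)\le2048\,\kappa/\alpha^2$.

For the lower bound, take Example \ref{ex:main} with $N=\lfloor M/7\rfloor$. For large $M$ it has at most $n$ links. As $\rho$ runs through $(-1,1)$, the number $s$ in \eqref{eq:sigma} runs through $(0,\infty)$. We choose $\rho$ such that $s=N$, so that $\sigma^2=1/N$. Now let $\tau\to0$. By Lemma \ref{lem:weak}, $K$ is eventually positive definite and $\kappa(K)\to N<\kappa$. By Proposition \ref{prop:limit}(c), the law of $W$ tends to that of $W(F_N,K_\sigma)$. Proposition \ref{prop:curve} with $\varepsilon=1-\alpha$ shows that $\Prb(W>Ne^{-Cm})>\alpha$ for all small $\tau$. Since $m=O(\log M/\log\log M)$, the claim follows.
\end{proof}

\subsection{Consequences for tests and confidence regions}
The level $\alpha$ in Theorem \ref{thm:complex} may be arbitrarily close to one. This has the following consequences for the procedures of \citep[Section 3.4]{reiter2024}, when their $\chi^2(2)$ quantile is replaced by any number $c$.

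\begin{corollary}\label{cor:main}
For all $z\ne\pm1$, $c>0$ and $\varepsilon\in(0,1)$ there is a null configuration with the following properties.
\begin{enumerate}
\item[(a)] $\lim_T\Prb(W_T>c)>1-\varepsilon$. The associated confidence ellipse for $h^\Pi(z)$ and confidence interval for $|h^\Pi(z)|$ have limiting coverage below $\varepsilon$.
\item[(b)] The Wald statistic for the spectral contribution along $\Pi$ exceeds $c$ with limiting probability above $1-\varepsilon$, although this contribution is zero.
\item[(c)] For every sufficiently large $T$ there is a regular null configuration, with the same graph, lag sets and path set, in which $\Prb(W_T>c)>1-\varepsilon$.
\end{enumerate}
\end{corollary}
\begin{proof}
We use the configuration from the proof of Theorem \ref{thm:complex}, with $\alpha=1-\varepsilon$ and $M$ large. The confidence interval consists of the moduli of the points of the ellipse. Both sets therefore contain the true value zero exactly when $W_T\le c$, which proves (a).

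The vertex $v_0$ has no parents. The statistic in (b) is thus the Wald statistic of the product of $h^\Pi(z)$ and the internal function $(1-\varphi_{v_0,v_0}(z))^{-1}$. We treat the internal function as one more variable. The leading form of the product is $(1-\rho z)^{-1}F$, so the proof of Proposition \ref{prop:limit} gives the same limit $W$.

For (c), fix a path $\pi\in\Pi$ and an inactive link $e$ on it. Give the other $4m-1$ inactive links of $\pi$ small non-zero values at $z$. Every path in $\Pi$ keeps an inactive link, so the null hypothesis still holds. A path in $\Pi$ is determined by its $4m$ originally inactive links. Hence only $\pi$ contributes to $\partial p_\Pi/\partial x_e$, and this derivative is non-zero. For fixed $T$, the law of the sample is continuous in total variation as a function of the coefficients. The strict inequality $\Prb(W_T>c)>1-\varepsilon$ therefore survives a small enough perturbation.
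\end{proof}

\begin{remark}\label{rem:small}
The processes in Theorem \ref{thm:complex} are stable, but they need not satisfy the stronger condition $\sum|\phi_{u,v}(k)|<1$ that is imposed in \citep{reiter2024}. That condition holds in Example \ref{ex:main} if $\rho=0$ and $\tau$ is small. Proposition \ref{prop:curve} then applies whenever $N\le\cot^2(\theta/2)$. Thus, as $\theta\to0$, a critical value of size $|\theta|^{-2+o(1)}$ is necessary even for processes that are arbitrarily close to white noise. With $\rho=0$, using the lags $\{k,2k\}$ in place of $\{1,2\}$ replaces $z$ by $z^k$ in Lemma \ref{lem:weak} and Example \ref{ex:main}. Corollary \ref{cor:main} therefore holds under the stronger condition for every $z$ that is not a root of unity.
\end{remark}

\section{Discussion}
The independence of the regressions at different vertices makes the leading form of a path-specific effect harmonic. For a real effect this bounds the limiting Wald statistic in probability, uniformly over all graphs, although the worst-case critical value grows like $\alpha^{-2}$ and not like $\log(1/\alpha)$. For a complex effect the bound deteriorates with the anisotropy of the estimation errors, and Theorem \ref{thm:complex} shows that this loss is unavoidable up to a subpolynomial factor. In particular, the exponent of $n$ in the general bound of \citep{dufour2025} cannot be lowered for frequency domain effects.

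These are worst-case statements about the Wald statistic, and they do not exclude other valid tests. The path sets in our examples are defined by counting mediators. They are in general not the set of all paths of a subgraph, and our lower bounds make no claim about that special case, or about the single link studied in the climate application of \citep{reiter2024}. The upper bounds hold at fixed parameters and make no claim about parameters that vary with $T$.

Two quantitative questions remain open. At real frequencies, the best constant in the tail bound lies between $(2\pi)^{-1/2}$ and $16$. At the other frequencies, we have determined neither the subpolynomial factor in Theorem \ref{thm:complex} nor the dependence on $\alpha$ when $\kappa$ is bounded.

\appendix
\section{Technical preliminaries}\label{app:prelim}
\subsection{Proof of Proposition \ref{prop:limit}}
The matrix $\nabla F(x)$ represents an $\F$-linear map $\F^D\to\F$, so it has full rank unless it is zero. Both $F(x)$ and $\nabla F(x)$ are non-zero for almost every $x$. Hence $W$ is almost surely well defined and positive. As $T\to\infty$,
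\begin{equation*}
T^{d/2}p_\Pi(h+T^{-1/2}x)\to F(x),\qquad T^{(d-1)/2}\nabla p_\Pi(h+T^{-1/2}x)\to\nabla F(x),
\end{equation*}
locally uniformly in $x$. The powers of $T$ cancel in \eqref{eq:wald}. So \eqref{eq:clt}, the consistency of $\hat K$ and the continuous mapping theorem give $W_T\to_dW$.

Write $\zeta=K^{1/2}X$. As a function of $X$, the variable $W$ is homogeneous of degree two. Since $|X|$ has a density and is independent of $X/|X|$, it follows that $W$ has no atoms. This proves (a).

By Euler's identity, $F(\zeta)=d^{-1}\nabla F(\zeta)K^{1/2}X$. So $d^2W$ is the squared length of the orthogonal projection of $X$ onto the row space of $\nabla F(\zeta)K^{1/2}$, which proves (b).

If $K_l\to K$, the same representation gives $W(F,K_l)\to W(F,K)$ almost surely. Multiplying $F$ by a scalar, or $\zeta$ and $\dot\zeta$ by a scalar, multiplies $F(\zeta)$ and $\nabla F(\zeta)\dot\zeta$ by a common factor. This factor can be absorbed into $\Lambda$ in \eqref{eq:variational}, which proves (c). \qed

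\subsection{Proof of Lemma \ref{lem:weak}}
In a topological order of $G$, the autoregressive matrix polynomial is triangular with diagonal entries $1-\rho z$. The process is therefore stable. Its autocovariances, and hence $K$, depend continuously on the coefficients. It suffices to compute $K$ when all links are inactive.

In that case the components are independent autoregressions of order one. The matrix \eqref{eq:ols} is block diagonal with blocks
\begin{equation*}
\left(\frac1{1-\rho^2}\begin{bmatrix}1&\rho\\\rho&1\end{bmatrix}\right)^{-1}=\begin{bmatrix}1&-\rho\\-\rho&1\end{bmatrix}.
\end{equation*}
The derivative of $h_{u,v}$ with respect to $\phi_{v,v}(k)$ is a multiple of $h_{u,v}$ and thus vanishes. So the $\zeta_e$ are independent copies of $(\Delta_1z+\Delta_2z^2)/(1-\rho z)$, where $(\Delta_1,\Delta_2)$ is centred normal with the displayed covariance. For $z=\pm1$ this is a non-degenerate real variable. In general,
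\begin{equation*}
\Delta_1z+\Delta_2z^2=e^{3\ii\theta/2}\big[(\Delta_1+\Delta_2)\cos(\theta/2)+\ii(\Delta_2-\Delta_1)\sin(\theta/2)\big].
\end{equation*}
The sum and the difference are independent, with variances $2(1-\rho)$ and $2(1+\rho)$. This gives \eqref{eq:sigma}, after a multiplication by $\ii$ if $s>1$.

For independent copies of $Z+\ii\sigma Z'$, both variances in the definition of $\kappa(K)$ lie between $\sigma^2|a|^2$ and $|a|^2$. Their ratio equals $\sigma^{-2}$ for real $a$. Finally, $\kappa$ is continuous on the positive definite matrices, because the maximum may be taken over the unit sphere. \qed

\section{The tail bound and its sharpness}\label{app:upper}
\subsection{Two auxiliary inequalities}
The first lemma is a case of Kolmogorov's weak type inequality for conjugate functions, and we follow the classical proof by harmonic measure \citep[Chapter III]{katznelson2004}. The corresponding step in \citep[Lemma 9]{kane2014} gives the order $d^2/\lambda$. A remark there states, without proof, that the optimal order is $d\log d/\lambda$. The lemma shows that the logarithm is not needed, and this is why the constant in Proposition \ref{prop:gauss} is free of $d$.

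\begin{lemma}\label{lem:trig}
Let $g$ be a real trigonometric polynomial of degree at most $d$, where $d\geq1$, and let $\vartheta$ be uniform on $[0,2\pi]$. Then $\Prb(|g'(\vartheta)|>\lambda|g(\vartheta)|)\le4d/(\pi\lambda)$ for all $\lambda>0$.
\end{lemma}
\begin{proof}
We may assume that $g\neq0$. The function $e^{\ii d\vartheta}g(\vartheta)$ is a polynomial of degree at most $2d$ in $e^{\ii\vartheta}$. We factor it and use $|e^{\ii\vartheta}-b|=|1-\bar be^{\ii\vartheta}|$ for the roots $b$ inside the unit disc. This gives $|g(\vartheta)|=c\prod_{k=1}^{2d}|1-a_ke^{\ii\vartheta}|$ with $c>0$ and $|a_k|\le1$, where some $a_k$ may be zero. The function
\begin{equation*}
S(u)=\frac12\sum_{k=1}^{2d}\frac{1+a_ku}{1-a_ku}
\end{equation*}
is holomorphic with positive real part on the open unit disc, and $S(0)=d$. If $g(\vartheta)\neq0$, then $S$ is continuous at $e^{\ii\vartheta}$, and differentiating $\log|g|$ gives $g'(\vartheta)/g(\vartheta)=\imag S(e^{\ii\vartheta})$.

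On the right half plane, put $\Theta(u)=1-\pi^{-1}[\arg(u+\ii\lambda)-\arg(u-\ii\lambda)]$. The bracket is the angle under which the segment $[-\ii\lambda,\ii\lambda]$ is seen from $u$. So $\Theta$ is harmonic and non-negative, and $\Theta(u)\ge1/2$ for $|u|\ge\lambda$. For $r<1$, the mean value property gives
\begin{equation*}
\E\,\Theta(S(re^{\ii\vartheta}))=\Theta(d)=\frac2\pi\arctan\frac d\lambda\le\frac{2d}{\pi\lambda}.
\end{equation*}
The claim follows from Fatou's lemma as $r\uparrow1$.
\end{proof}

\begin{lemma}\label{lem:sign}
Let $H$ be a real symmetric matrix, $Y$ a standard normal vector and $Q=Y^\top HY-\operatorname{tr}H$. Then $\Prb(Q\ge0)$ and $\Prb(Q\le0)$ are both at least $1-\sqrt{1-1/e}>0.2049$.
\end{lemma}
\begin{proof}
We may assume that $H\ne0$. Let $Q'$ be an independent copy of $Q$. After diagonalising $H$, the sum $Q+Q'$ is a linear combination of independent centred $\chi^2(2)$ variables. These are shifted exponential variables, so $Q+Q'$ has a log-concave density. Gr\"unbaum's inequality states that a real variable with a log-concave density is at least its mean with probability at least $1/e$, see \citep[Section 5]{lovasz2007}. Hence $\Prb(Q<0)^2\le\Prb(Q+Q'<0)\le1-1/e$. For the other bound we replace $H$ by $-H$.
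\end{proof}

\subsection{Proof of Proposition \ref{prop:gauss}}
Let $Y$ be an independent copy of $X$. We put $X_\vartheta=X\cos\vartheta+Y\sin\vartheta$ and $Y_\vartheta=-X\sin\vartheta+Y\cos\vartheta$. The function $g(\vartheta)=\frac{\mathrm d}{\mathrm d\vartheta}f(X_\vartheta)$ is a trigonometric polynomial of degree at most $d$, and
\begin{equation*}
g(\vartheta)=\nabla f(X_\vartheta)\cdot Y_\vartheta,\qquad g'(\vartheta)=Y_\vartheta^\top\nabla^2f(X_\vartheta)Y_\vartheta-X_\vartheta\cdot\nabla f(X_\vartheta).
\end{equation*}
For every $\vartheta$, the pair $(X_\vartheta,Y_\vartheta)$ has the law of $(X,Y)$. We apply Lemma \ref{lem:trig} with $\lambda=td/2$ for fixed $(X,Y)$ and then take expectations. With $Q=Y^\top\nabla^2f(X)Y-\Delta f(X)$, this gives
\begin{equation}\label{eq:rotation}
\Prb\Big(|Q+\mathcal Lf(X)|>\frac{td}2|\nabla f(X)\cdot Y|\Big)\le\frac8{\pi t}.
\end{equation}
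Now condition on a value of $X$ with $|\mathcal Lf(X)|>td|\nabla f(X)|$. The event in \eqref{eq:rotation} occurs whenever $Q\,\mathcal Lf(X)\ge0$ and $|\nabla f(X)\cdot Y|\le2|\nabla f(X)|$. By Lemma \ref{lem:sign}, the first condition has probability above $0.2049$. The second fails with probability below $0.0456$. So both hold with probability above $0.1593>1/(2\pi)$. Therefore
\begin{equation*}
\frac1{2\pi}\,\Prb\big(|\mathcal Lf(X)|>td|\nabla f(X)|\big)\le\frac8{\pi t},
\end{equation*}
as claimed. \qed

\subsection{Proof of Theorem \ref{thm:real}}
Proposition \ref{prop:tail} gives $c_z(\alpha;n)\le256\alpha^{-2}$. By Proposition \ref{prop:limit}(b), we have $\E e^{W/4}\le2^{n/2}$, and hence $c_z(\alpha;n)\le2n+4\log(1/\alpha)$. These two inequalities prove the upper bound.

A graph with a single inactive link has $W\sim\chi^2(1)$. So $c_z(\alpha;n)$ is at least a constant multiple of $\log(1/\alpha)$ for $\alpha\le1/2$. This proves the lower bound if $n<6$ or $\alpha>1/36$, since $\min(n,\alpha^{-2})$ is then bounded.

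In the remaining case we use Example \ref{ex:two} with $k=\lfloor n/3\rfloor$, so that $k-1\ge n/8$. We put $s=18\alpha\le1/2$. The standard normal density exceeds $1/3$ on $[-1/2,1/2]$, so $\Prb(|Z|\le s)>12\alpha$. Since $\E U=1$ and $\E U^2\le3$, the Paley--Zygmund inequality gives $\Prb(U\ge1/2)\ge1/12$. Thus $|Z|\le s$ and $U\ge1/2$ hold together with probability greater than $\alpha$. On this event $Z^2\le U/2$, and \eqref{eq:e2} gives
\begin{equation*}
W^{(k)}\ge\frac{U^2}{16\big(s^2+U/(k-1)\big)}\ge\frac1{64s^2+32/(k-1)} .
\end{equation*}
The right hand side is at least a constant multiple of $\min(n,\alpha^{-2})$. As $W^{(k)}$ has no atoms, $W$ also exceeds this value with probability greater than $\alpha$ once $\tau$ is small. \qed

\section{Analysis of the leading form $F_N$}\label{app:lower}
Throughout this section $R\ge1$ is fixed, and $N$ is large enough that $m\ge4$. We write $A\lesssim B$ if $A\le e^{Cm}B$ for a constant $C$ that depends only on $R$.

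\subsection{Extrapolation of Hermite polynomials}
For $\lambda\in\C$, let $A_\lambda$ and $B_\lambda$ be the solutions of Hermite's equation $g''-xg'+\lambda g=0$ with
\begin{equation*}
A_\lambda(0)=1,\quad A_\lambda'(0)=0,\qquad B_\lambda(0)=0,\quad B_\lambda'(0)=1 .
\end{equation*}
These solutions and their derivatives in $x$ are entire functions of $\lambda$. We have $A_k=P_k$ for even $k\ge0$ and $B_k=P_k$ for odd $k\geq1$. We define the curve
\begin{equation*}
\gamma(y)\coloneqq A_{2m}(y)+\ii B_{2m}(y),\qquad y\in\R.
\end{equation*}
Abel's formula for the Wronskian gives
\begin{equation}\label{eq:wronskian}
\imag\big(\overline{\gamma'(y)}\gamma(y)\big)=A_{2m}'(y)B_{2m}(y)-A_{2m}(y)B_{2m}'(y)=-e^{y^2/2}.
\end{equation}
Suppose that $|\lambda|\le4m^2$ and that $g$ solves Hermite's equation. On $[-R,R]$, the derivative of the vector $(2mg,g')$ has norm at most $2m+R$ times the norm of the vector itself. By Gronwall's inequality,
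\begin{equation}\label{eq:growth}
|A_\lambda|+|A_\lambda'|+|B_\lambda|+|B_\lambda'|\lesssim1\qquad\text{on }[-R,R],\text{ for }|\lambda|\le4m^2 .
\end{equation}

\begin{lemma}\label{lem:extrapolation}
Let $\Psi(x,y)=\sum_{j\in\{0\}\cup J}q_jP_{2j}(x)P_{2m-j}(y)$. Then $\sum_j|q_j|\lesssim1$, and for $x,y\in[-R,R]$,
\begin{equation*}
|\Psi(x,y)-\gamma(y)|+|\partial_x\Psi(x,y)|+|\partial_y\Psi(x,y)-\gamma'(y)|\lesssim m^{-m}.
\end{equation*}
\end{lemma}
\begin{proof}
For $j=2l-1$ we have
\begin{equation*}
|\ell_j|\le\frac{2^mm!}{2^{m-1}(l-1)!(m-l)!}=2m\binom{m-1}{l-1},
\end{equation*}
so $\sum_{j\in J}|\ell_j|\le m2^m$. For any entire function $\psi$, the residue theorem gives
\begin{equation}\label{eq:residue}
\psi(0)-\sum_{j\in J}\ell_j\psi(j)=\frac1{2\pi\ii}\oint_{|\lambda|=m^2}\frac{\psi(\lambda)}\lambda\prod_{j\in J}\frac{j}{j-\lambda}\,\mathrm d\lambda .
\end{equation}
On the contour we have $|j-\lambda|\ge m^2/2$, so the product has modulus at most $(4/m)^m$.

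We take $\psi(\lambda)=A_{2\lambda}(x)B_{2m-\lambda}(y)$. Since $A_0=1$, we have $\psi(0)=B_{2m}(y)$. For $j\in J$, the index $2j$ is even and $2m-j$ is odd, so $\psi(j)=P_{2j}(x)P_{2m-j}(y)$. The term $j=0$ of $\Psi$ equals $A_{2m}(y)$. Hence $\gamma(y)-\Psi(x,y)$ is $\ii$ times the left hand side of \eqref{eq:residue}. By \eqref{eq:growth}, $|\psi|\lesssim1$ on the contour, which bounds the first term of the claim. The same argument with $\partial_x\psi$ and $\partial_y\psi$ in place of $\psi$ bounds the other two.
\end{proof}

\subsection{Elementary symmetric polynomials}
It is classical that elementary symmetric polynomials of many small independent variables converge to Hermite polynomials of their sum \citep{rubin1980}. For the use of such limits in describing weak limits of Wiener chaoses, see \citep{assaad2026}. We need a deterministic version with complex arguments and an explicit dependence on the degree.

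\begin{lemma}\label{lem:symmetric}
Let $x\in[-R,R]$, $u\in\C^N$ and $0<\delta\le(4m)^{-3/2}/8$. Suppose that
\begin{equation*}
\Big|\sum_ru_r-x\Big|\le\delta,\qquad\Big|\sum_ru_r^2-1\Big|\le\delta,\qquad\sum_r|u_r|^3\le\delta .
\end{equation*}
Then for $0\le k\le4m$ and all $r$,
\begin{equation*}
|E_k(u)-P_k(x)|\lesssim\delta,\qquad|\partial_rE_k(u)-P_k'(x)|\lesssim\delta+|u_r| .
\end{equation*}
\end{lemma}
\begin{proof}
The case $k=0$ is trivial. Let $k\ge1$, and let $s\in\C$ satisfy $|s|=\sqrt k$. Then $|su_r|\le\sqrt k\,\delta^{1/3}\le1/2$. For $|t|\le1/2$ we have $|\log(1+t)-t+t^2/2|\le|t|^3$. Therefore
\begin{equation*}
\sum_le_l(u)s^l=\prod_r(1+su_r)=e^{sx-s^2/2}\,e^{\epsilon(s)},\qquad|\epsilon(s)|\le3k^{3/2}\delta\le1 .
\end{equation*}
Since $|e^{sx-s^2/2}|\le e^{R\sqrt k+k/2}\lesssim1$, the product differs from $e^{sx-s^2/2}$ by $\lesssim\delta$. Its derivative with respect to $u_r$ is the product times $s/(1+su_r)$. This derivative differs from $se^{sx-s^2/2}=\sum_lH_l'(x)s^l/l!$ by $\lesssim\delta+|u_r|$. Cauchy's estimate for the coefficient of $s^k$ now gives
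\begin{equation*}
\Big|e_k(u)-\frac{H_k(x)}{k!}\Big|\lesssim k^{-k/2}\delta,\qquad\Big|\partial_re_k(u)-\frac{H_k'(x)}{k!}\Big|\lesssim k^{-k/2}(\delta+|u_r|).
\end{equation*}
We have $|\nu_k|=(k-1)!!$ for even $k$ and $|\nu_k|=k!!$ for odd $k$. In both cases $|\nu_k|\ge\sqrt{(k-1)!}$, so $k!/|\nu_k|\le\sqrt k\,k^{k/2}$. Multiplying the two estimates by $k!/|\nu_k|$ completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:curve}}
Let $\zeta=(\xi,\mu,\beta)$ have covariance $K_\sigma$, and let $a$ and $b$ be as in \eqref{eq:FN}. We put
\begin{equation*}
x=\re\sum_ra_r,\qquad y=\re\sum_rb_r,\qquad\delta=R/\sqrt N .
\end{equation*}

\emph{Step 1: a likely event.} Let $\mathcal E$ be the event on which the following hold: $|x|,|y|\le R$; both $(x,a)$ and $(y,b)$ satisfy the three inequalities assumed in Lemma \ref{lem:symmetric}; and
\begin{equation}\label{eq:moments}
\frac1N\sum_r(1+|\xi_r|+|\mu_r|+|\beta_r|)^6\le R,\qquad\sum_r\big[(\imag\mu_r)^2+(\imag\beta_r)^2\big]\le R .
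\end{equation}
The variables $\xi_r$ and $\mu_r\beta_r$ are centred, and each of their moments is bounded uniformly in $\sigma\le1$. Their imaginary parts have variances $\sigma^2$ and $2\sigma^2$. Furthermore, $\E\xi_r^2=1-\sigma^2$ and $\E(\mu_r\beta_r)^2=(1-\sigma^2)^2$. Since $\sigma^2\le1/N$, we obtain for $u\in\{a,b\}$ that
\begin{equation*}
\E\Big|\imag\sum_ru_r\Big|+\E\Big|\sum_ru_r^2-1\Big|+\E\sum_r|u_r|^3\le\frac{C_0}{\sqrt N}
\end{equation*}
with an absolute constant $C_0$. The expectations of $|x|$, $|y|$ and the left hand sides in \eqref{eq:moments} are bounded by absolute constants as well. By Markov's inequality we can fix $R$, depending only on $\varepsilon$, such that $\Prb(\mathcal E)>1-\varepsilon$. For large $N$ we have $\delta\le(4m)^{-3/2}/8$. From now on we work on $\mathcal E$.

\emph{Step 2: the value and the derivatives of $F_N$.} We regard $F_N$ as a polynomial in $(a,b)$ and compare it term by term with $\Psi(x,y)$. For this we use Lemma \ref{lem:symmetric}, the bound \eqref{eq:growth} for $P_k$ and $P_k'$, and $\sum_j|q_j|\lesssim1$. Combining the result with Lemma \ref{lem:extrapolation} and $m^{-m}\le N^{-1/2}$, we get
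\begin{equation}\label{eq:approx}
\begin{gathered}
|F_N-\gamma(y)|\lesssim\frac1{\sqrt N},\\
\Big|\frac{\partial F_N}{\partial a_r}\Big|\lesssim\frac{1+|\xi_r|}{\sqrt N},\qquad
\Big|\frac{\partial F_N}{\partial b_r}-\gamma'(y)\Big|\lesssim\frac{1+|\mu_r\beta_r|}{\sqrt N}.
\end{gathered}
\end{equation}
Let $\dot\zeta=(\dot\xi,\dot\mu,\dot\beta)$ be an independent copy of $\zeta$. We put $\dot a_r=\dot\xi_r/\sqrt N$, $\dot b_r=(\beta_r\dot\mu_r+\mu_r\dot\beta_r)/\sqrt N$ and $\dot S=\sum_r\dot b_r$. By the chain rule,
\begin{equation*}
\nabla F_N(\zeta)\dot\zeta=\gamma'(y)\dot S+\mathcal R,\qquad
\mathcal R=\sum_r\frac{\partial F_N}{\partial a_r}\dot a_r+\sum_r\Big(\frac{\partial F_N}{\partial b_r}-\gamma'(y)\Big)\dot b_r .
\end{equation*}
Given $\zeta$, the summands of $\mathcal R$ are independent and centred. So \eqref{eq:approx} and \eqref{eq:moments} imply
\begin{equation}\label{eq:remainder}
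\E[|\mathcal R|^2\mid\zeta]\lesssim\frac1{N^2}\sum_r\Big[(1+|\xi_r|)^2+(1+|\mu_r\beta_r|)^2(|\mu_r|^2+|\beta_r|^2)\Big]\lesssim\frac1N .
\end{equation}
The conditional variance of $\imag(\beta_r\dot\mu_r)$ is $\sigma^2(\re\beta_r)^2+(\imag\beta_r)^2$, and likewise for $\imag(\mu_r\dot\beta_r)$. Using \eqref{eq:moments} again, we find
\begin{equation}\label{eq:imaginary}
\E[(\imag\dot S)^2\mid\zeta]\le\sigma^2R+\frac RN\le\frac{2R}N .
\end{equation}

\emph{Step 3: the direction normal to the curve.} In \eqref{eq:variational} we choose $\Lambda(u)=\imag(\overline{\gamma'(y)}\,u)$. By \eqref{eq:growth}, $|\gamma'(y)|\lesssim1$. Hence \eqref{eq:wronskian} and \eqref{eq:approx} give
\begin{equation*}
|\Lambda(F_N(\zeta))|\ge e^{y^2/2}-e^{Cm}N^{-1/2}\ge\frac12
\end{equation*}
for large $N$, because $m=o(\log N)$. On the other hand,
\begin{equation*}
\Lambda(\nabla F_N(\zeta)\dot\zeta)=|\gamma'(y)|^2\imag\dot S+\Lambda(\mathcal R).
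\end{equation*}
By \eqref{eq:remainder} and \eqref{eq:imaginary}, the conditional second moment of this variable is $\lesssim1/N$. Thus $W(F_N,K_\sigma)>Ne^{-Cm}$ almost surely on $\mathcal E$, for a constant $C$ that depends only on $\varepsilon$. \qed

\end{document}
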